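# Exponential Coulomb gap in the three-dimensional Efros model with displaced sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the half-filled classical Coulomb glass on the three-dimensional cubic lattice, with Gaussian site energies of any nonzero strength and with any positive fraction of the sites displaced at random within their cells. We prove that in large systems the ground-state distribution of instantaneous local fields obeys $g(E)\le\exp[-|E|^{-1}/\ln^K(1/|E|)]$ at small $E$, where $K$ is an absolute constant. Up to the power of the logarithm, this is the upper bound in the law predicted by Baranovskii, Shklovskii and Efros. It excludes the parabolic gap of mean field theory as the asymptotic law. At low temperature we prove $g(0)\le\exp[-T^{-1/2}/\ln^K(1/T)]$. We do not treat the lattice without displacements, and we prove no lower bound.

---

Long range interactions deplete the soft excitations of a glass. Stability arguments indicate that the distribution of local fields vanishes at least linearly in the Sherrington-Kirkpatrick (SK) model, and at least as $E^2$ for localized electrons in three dimensions [1]. The harder question is whether these bounds are saturated. For the SK model, Pankov [2] found a scaling solution of the Parisi equations that saturates the bound and fixes the slope of the gap. The full replica symmetry breaking behind it has since been proved [3]. He proposed to carry the method over to the mean field theory of the Coulomb glass [4]. There Müller and Pankov [5] obtained a universal parabolic gap, which fills in as $T^2$.

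An older argument predicts a different answer. Efros [6] observed that an added charge polarizes compact dipoles far away. A site can then have a small instantaneous field only if a large region around it lacks soft dipoles. Baranovskii, Shklovskii and Efros [7] refined this to $\ln g(E)\sim-1/|E|$, up to logarithms. Simulations have generally found power laws [8], which has been attributed to the very strong disorder needed to see the depletion [9,10]. We are not aware of a published proof of either prediction.

In this paper we prove the exponential depletion, assuming that a positive fraction of the sites is displaced. The dipole argument treats soft dipoles as independent, whereas in a glass each of them may set off an avalanche. We bound the rate of these avalanches, even after conditioning on an exponentially rare event. To do so we add a small penalty for moving charge across spheres, and show that it creates few new stable states. Log-concavity then turns this count into a bound on the rate.

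*Model.* Let $\Lambda\subset\mathbb Z^3$ be a cube of side $N$ containing all lattice points within distance $\sqrt N$ of the origin. The position $z_i$ of site $i\in\Lambda$ equals $i$ with probability $1-\kappa$. With probability $\kappa$ it is uniform in the cell $i+[-\frac12,\frac12)^3$. The site energies $\phi_i$ are centered Gaussians of variance $W^2$. All these variables are independent. The Hamiltonian is
$$
H(\sigma)=\sum_i\phi_i\sigma_i+\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\frac1{|z_i-z_j|},\quad J_{ii}=0,\quad \sigma_i=\pm\tfrac12. \tag{1}
$$
For $\kappa=0$ this is the model of Ref. [5]. The total charge is not fixed, and the Fermi level is zero by symmetry.

Let $\mathbb P$ be the joint law of the disorder and of a Gibbs configuration at temperature $T=1/\beta$, or of the ground state if $T=0$. The instantaneous field is $\varepsilon_i=\phi_i+(J\sigma)_i$. The single-particle density of states $g(E)$ is the probability density of $\varepsilon_0$.

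**Theorem.** *Let $W>0$, $0<\kappa\le1$ and $K=2500$. There is $\delta_0(W,\kappa)>0$ such that, whenever $0<\delta\le\delta_0$, $0\le T\le\delta^2$ and $N\ge\delta^{-100}$,*
$$
g(E)\le\exp\Big[-\frac1{\delta\,\ln^K(1/\delta)}\Big]\qquad\text{for }|E|\le\delta . \tag{2}
$$

At $T=0$ the bound is meant for almost every $E$. All but a vanishing fraction of the sites can serve as the origin. Hence (2) also holds for every thermodynamic limit of the site-averaged distribution.

Define a length $R$ and the other parameters by
$$
a=(\ln R)^{-4},\quad p=a^{31},\quad \delta=\frac{p^{11}}R,\quad L=R^{30},\quad h=p^8R,\quad k=\lceil ph\rceil,\quad w=\frac p{3R^2}.
$$
Constants $c,C>0$ depend only on $W$ and $\kappa$. We take $R$ large, and $o(1)$ refers to $R\to\infty$, uniformly in everything else. Note that $R\le1/\delta$, $kw\ge4\delta$, $\beta\ge R^2$ and $\beta w\ge\ln^2R$. We shall prove, for $T>0$, that
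$$
\mathbb P(|\varepsilon_0|\le2\delta)\le Ce^{-k}. \tag{3}
$$

This implies the theorem. Let $0\le E\le\delta$, put $V=(J\sigma)_0$, and let $\gamma$ be the density of $\phi_0$. Then $g(E)$ is the average, over the remaining disorder, of
$$
\sum_\sigma\gamma(E-V)\,\mathrm{Gibbs}(\sigma\mid\phi_0=E-V).
$$
The terms with $\sigma_0=-\frac12$ make up at least half of this sum, and their Gibbs weights increase with $\phi_0$. Raising $\phi_0$ by a uniform amount in $[0,\delta]$ therefore gives
$$
g(E)\le\frac2\delta\,\mathbb E\big[e^{\delta|\phi_0|/W^2};\,|\varepsilon_0|\le2\delta\big]\le\frac C\delta\, e^{-k/2}.
$$
Since $g$ is even and $k\ge\delta^{-1}\ln^{-2480}(1/\delta)$, we obtain (2). The ground state is almost surely unique, so the case $T=0$ follows by letting $T\to0$ at fixed $N$.

We use four standard facts.

(i) For fixed disorder and a fixed set of sites, the Gibbs probability that reversing these spins lowers $H$ by $s$ or more is at most $e^{-\beta s}$.

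(ii) Marginals of log-concave functions are log-concave [11].

(iii) Suppose a probability density is a log-concave function times a Gaussian of covariance $\Sigma$. Then $\operatorname{Var}\langle x,\cdot\rangle\le\langle x,\Sigma x\rangle$. If $\Sigma=\tau^2I$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2\tau^2}$ [12].

(iv) For a finite set $\mathcal T\subset\mathbb R^n$, define its width $\operatorname{wd}\mathcal T=\mathbb E\max_{t\in\mathcal T}\langle\Gamma,t\rangle$, with $\Gamma$ standard Gaussian. A map increases the width at most by the factor of its Lipschitz constant (Sudakov-Fernique [13]). If $\gamma$ is a Gaussian density with covariance at least $\tau^2I$, the inequality of McMullen and Vitale [14] gives
$$
\int\max_{t\in\mathcal T}\gamma(x+t)\,dx\le\exp(\operatorname{wd}\mathcal T/\tau). \tag{4}
$$

*Bound on the potential.* Let $G$ be the potential of a unit charge spread uniformly over the unit ball, and set $u(z)=\sum_j\sigma_jG(z-z_j)$. Its Laplacian is bounded by an absolute constant.

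**Lemma 1.** *With probability at least $1-Ce^{-k}$, we have $|u|\le Ck^{2/3}$ on the ball $B(0,20L)$. Moreover $|u|\le C\ln^2R$ on this ball outside at most $54k$ cells, which we call rough.*

*Proof.* By symmetry it suffices to bound $u$ from above. Numbered constants in this proof are absolute.

Suppose that $u-\theta|\cdot-z|^2$, with $0\le\theta\le1$, has a global maximum at a point $z^*$ within distance 2 of a site. Let $f\ge0$ be the maximum value minus this function, and let $\ln R\le\ell\le N$. Since $f(z^*)=0$ and $\Delta f$ is bounded, Harnack's inequality gives $f\le C_1\ell^2$ on $B(z^*,2\ell)$.

Let $n_+$ be the number of positive spins in that ball. The mean of $f$ over the sphere of radius $\ell$ is nonnegative, so
$$
0\le\int_{B(z^*,\ell)}\Big(\frac1{|x-z^*|}-\frac1\ell\Big)\Delta f\,dx\le C_2\theta\ell^2-c_2\ell^2+C_2n_+^{2/3}.
$$
The middle term bounds the contribution of the charges if all spins were negative, and the last bounds the correction due to positive spins. Thus $n_+\ge c_3\ell^3$ whenever $\theta\le\theta_0$, for a small absolute $\theta_0>0$. Each of these positive sites $j$ satisfies
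$$
u(z)\le u(z_j)+C_1\ell^2-\theta|z_j-z|^2. \tag{5}
$$

Fix $\eta\le1/8$ with $16C_1\eta^2\le\theta_0$, and let $c_4=c_3(\eta/5)^3$. Call a site *wild* if $|\phi_i|>M$ or if another site lies within distance $1/M$ of it. Call a finite set $I\subset\mathbb Z^3$ wild if it contains at least $c_4|I|$ wild sites. Sites in the same class modulo 3 are wild independently, each with a probability that tends to zero as $M\to\infty$. We can therefore fix $M$ so that every $I$ is wild with probability at most $e^{-|I|}$.

Let $\ell(i)$ be the largest radius of a wild lattice cube centered at $i$, or zero if there is none. By a union bound and (i), outside probability $Ce^{-k}$ all $j\in\Lambda$ satisfy
$$
\ell(j)\le N^{1/4},\qquad \sigma_j\varepsilon_j\le\ln(2+|j|).
$$
A positive site that is not wild then has $u(z_j)\le C\ln(2+|j|)$. Such a site is available in (5) whenever the sites in $B(z^*,2\ell)$ belong to a cube of radius $\lceil2\ell/\eta\rceil$ that is not wild.

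If $\sup u>0$, it is attained within distance 1 of a site. Taking $\theta=0$ and $\ell=N^{1/4}$, and doing the same for $-u$, gives $\|u\|_\infty\le C\sqrt N$.

Now let $z$ lie in cell $i$, with $|i|\le21L$, and take $\theta=\theta_0$. Then $|z^*-z|\le CN^{1/4}$, so $z^*$ lies in a cell of $\Lambda$. Choose $\ell=\eta|z^*-z|+\ell(i)+\ln R$ and use the cube centered at $i$. Since $\ell\le2\eta|z_j-z|+2\ell(i)+2\ln R$, Eq. (5) gives
$$
u(z)\le C\,[\ell(i)+\ln R]^2 .
$$

Call such a cell rough if $\ell(i)>\ln R$. Consider cubes $Q$ with centers in $B(0,21L)$ and radii above $\ln R$. The probability that some disjoint family of wild ones has total size at least $2k$ is at most $e^{-k}\prod_Q(1+e^{-|Q|/2})\le2e^{-k}$. Otherwise $\ell(i)\le Ck^{1/3}$, and the Vitali covering lemma leaves at most $54k$ rough cells. ∎

*Probes and anchors.* For $y\in(2\mathbb Z)^3$ with $|y|\le10L$, consider the pair of sites $y^-=y-e_1$ and $y$. Let $c_y=y-e_1/2$. No other site lies in $B(c_y,1/2)$. We use two kinds of close pairs.

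The pair is a *probe* if
$$
|y-Re_1|\le R/10,\qquad |z_y-c_y-2pe_1|<p,\qquad |z_{y^-}-c_y+2pe_1|<p.
$$
Let $Y$ be the set of probes. These are the dipoles that a charge at the origin will polarize. Their geometry gives
$$
J_{0y^-}-J_{0y}\ge3w. \tag{6}
$$
If the two spins of a probe are opposite, let $d_y$ be the change of $\sigma$ on reversing both, and let $\omega_y=H(\sigma+d_y)-H(\sigma)$.

The pair is a *candidate* if $|z_{y^-}-c_y+2ae_1|<a$, if $\xi_y=z_y-c_y-2ae_1$ satisfies $|\xi_y|<a$, and if an auxiliary coin with success probability $\exp(-|\xi_y|^2/2a^4)$ succeeds. Write $\phi=\phi'+\phi''$ with independent centered Gaussian parts, each $\phi''_i$ having variance $a^2$. A candidate is an *anchor* if $\phi'_{y^-}\in[-3,-2]$ and $\phi'_y\in[2,3]$. Anchors will act as frozen dipoles with random moments.

A pair is an anchor with probability at least $ca^9$. Divide space into cubic blocks of side $b=\lceil a^{-4}\rceil$.

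A *scenario* consists of a set $X$ of at most $60k$ probes and anchors, values for the spins of $X$, and a set $\mathcal C$ of fewer than $k$ probes. There are at most $e^{Ck\ln R}\le e^h$ scenarios. Given one, let $\Omega$ be the set of configurations that

- take the prescribed values on $X$;
- have $\sigma_y=-\sigma_{y^-}=-\frac12$ on all other anchors;
- have $\sigma_y=-\sigma_{y^-}$ on all other probes.

For $\sigma\in\Omega$, let $Y'$ be the set of probes $y\notin X$ with
$$
\sigma_y=\sigma_0,\qquad|\omega_y-\langle\phi,d_y\rangle|\le1,\qquad\operatorname{dist}(y,\mathcal C)>R^{2/3}. \tag{7}
$$
The set $Y'$ depends on $\sigma$ and on the positions, but not on $\phi$.

**Lemma 2.** *Outside an event of probability $Ce^{-k}$ the following hold.*

*(a) We have $cp^6R^3\le|Y|\le Cp^6R^3$, and at most $k$ blocks in $B(0,9L)$ contain no anchor.*

*(b) The bounds of Lemma 1 hold.*

*(c) If $|\varepsilon_0|\le2\delta$, then for some scenario $\sigma\in\Omega$, $|Y'|\ge c|Y|$, and $\omega_y\ge w$ for all $y\in Y'$.*

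*Proof.* Different pairs are independent. Chernoff's bound gives the estimate on $|Y|$. It also gives $cp^6R^3$ probes with $(\phi_{y^-},\phi_y)\in[-4,-1]\times[1,4]$, and as many with the opposite signs.

Each of the following events has probability at most $e^{-c/a^2}$: a block has no anchor; a pair has a site with $|\phi''_i|>1$; a pair has a site with $|\phi_i|>1/a$. So $k$ events of any one type occur with probability at most $(CL^3e^{-c/a^2})^k\le e^{-k}$. This proves (a). Let $X$ consist of the probes and anchors that have one of the last two properties or occupy a rough cell.

By (i), we may assume that no reversal of one or both spins of a pair lowers $H$ by 1 or more. Consider a probe or anchor outside $X$. The potential of all other sites is harmonic in $B(c_y,1/2)$ and differs from $u$ by $O(1)$ in $B(c_y,2/5)$. This potential and its gradient are therefore $O(\ln^2R)$ near the pair, and its difference across the pair is $o(1)$.

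If the two spins were equal, reversing one would gain at least $1/(12a)-C\ln^2R$ for an anchor, and $1/(12p)-2/a$ for a probe. So they are opposite. If in addition $|\phi_y-\phi_{y^-}|\ge2$, the site with the higher $\phi$ carries the negative spin. Hence $\sigma\in\Omega$, and at least $cp^6R^3$ probes outside $X$ satisfy the first two conditions in (7).

Among the probes outside $X$ with $\sigma_y=\sigma_0$ and $\omega_y<w$, choose a maximal set $\mathcal C$ with mutual distances above $R^{2/3}$. Suppose $|\mathcal C|\ge k$, and reverse $k$ of its members together with $\sigma_0$. Two probes interact with energy at most $Cp^2|y-y'|^{-3}$. By (6), the change in $H$ is at most
$$
2\delta-2kw+Ckp^2R^{-2}\ln R\le-kw .
$$
By (i), this has probability at most $(CR^3e^{-\beta w})^k\le e^{-k}$. So we may assume $|\mathcal C|<k$. The last condition in (7) then removes at most $CkR^2=o(|Y|)$ probes, and maximality gives $\omega_y\ge w$ on $Y'$. ∎

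*Counting nearly stable states.* Condition on the set of candidates, on $\phi'$ at their sites, and on all positions except the displacements $\xi_y$ of anchors. Assume that (a) holds. Fix a scenario, and condition also on $\xi_y$ for the anchors in $X$.

Call the other anchors *mobile*. Call a site *free* if it belongs neither to an anchor nor to $X$. The relevant randomness now consists of two independent families:

- the $\xi_y$ of mobile anchors, which are Gaussians of covariance $a^4I$ conditioned on $|\xi_y|<a$;
- the $\phi_i$ of free sites, which are Gaussians of variance $a^2$ or $W^2$, and are centered with variance $W^2$ on probes.

From now on $\mathbb E$ averages over these. Let $\bar z_i$ be the positions obtained by setting $\xi_y=0$ on mobile anchors. For a ball $S$ and $m\in\mathbb R^\Lambda$, write $m(S)=\sum_{\bar z_i\in S}m_i$.

For a probe $y$, let $\nu_y$ be the following measure on balls $S=B(\zeta,s)$. The radius $s\in[\frac1{10},L]$ has weight $s^{-3}ds$, and the center $\zeta$ is uniformly distributed in $B(c_y,2s)$. Put $\nu=|Y|^{-1}\sum_y\nu_y$.

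This measure describes the field of a probe. Let $\alpha$ be a smooth radial probability density supported in the unit ball, and $\alpha_s=s^{-3}\alpha(\cdot/s)$. By scaling,
$$
\frac1{|z|}=c_*\int_0^\infty(\alpha_s*1_{B(0,s)})(z)\,\frac{ds}{s^2}.
$$
Let $G_1$ and $G_2$ be the contributions of $\frac1{10}\le s\le L$ and of $s>L$. Their sum is $1/|z|$ for $|z|\ge1/5$. Define the near field of a probe by
$$
f_y(i)=G_1(\bar z_i-z_y)-G_1(\bar z_i-z_{y^-}),
$$
and its far field $f'_y$ in the same way with $G_2$. Their Euclidean norms satisfy $|f_y|\le Cp$ and $|f'_y|\le CL^{-1/2}$.

The difference $\alpha_s(\zeta-z_y)-\alpha_s(\zeta-z_{y^-})$ is $O(ps^{-4})$ and vanishes outside $B(c_y,2s)$. For every *integer* vector $m$ we therefore have
$$
|\langle f_y,m\rangle|\le Cp\int|m(S)|\,d\nu_y\le Cp\int m(S)^2\,d\nu_y . \tag{8}
$$
The second inequality is where the quantization of charge enters. It lets a quadratic form control the coupling of a probe to any avalanche.

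Accordingly, define a positive semidefinite matrix $A=\lambda A_0+A_1$ by
$$
\langle m,A_0m\rangle=\int m(S)^2d\nu,\qquad\langle m,A_1m\rangle=R^8\sum_{y\in Y}\langle f_y',m\rangle^2,\qquad\lambda=a^{30}h .
$$
For $\sigma\in\Omega$ set
$$
Z_t(\sigma)=\sum_{m:\,\sigma+m\in\Omega}e^{-\beta E_t(m)},\qquad E_t(m)=H(\sigma+m)-H(\sigma)+\tfrac t2\langle m,Am\rangle. \tag{9}
$$
The Gibbs weight of $\sigma$ is at most $1/Z_0(\sigma)$. The larger weight $1/Z_1(\sigma)$ also counts configurations that are stable only because of the penalty. We bound its total over configurations with a moderate potential.

Define
$$
U(z)=\sum_i\frac{\sigma_i}{|z-\bar z_i|},\qquad\chi=\frac1{|Y|}\sum_{y\in Y}\int_{1/10}^L1_{B(c_y,4s)}\frac{ds}{s^4},
$$
and let $\Omega_*$ be the set of $\sigma\in\Omega$ with $\int\chi U^2\le\ln^6R$. Neither $A$ nor $\Omega_*$ depends on $\phi$ or $\xi$. Note that $\|\chi\|_1\le C\ln R$ and $\|\chi\|_\infty\le C|Y|^{-1}\ln R$.

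**Lemma 3.** *Outside a set of $\xi$ of probability $e^{-3h}$, every $\sigma\in\Omega$ that satisfies (b) belongs to $\Omega_*$. Moreover,*
$$
\mathbb E\sum_{\sigma\in\Omega_*}\frac1{Z_1(\sigma)}\le2e^h. \tag{10}
$$

*Proof.* By (b),
$$
\int\chi u^2\le C\ln^5R+Ck^{7/3}\|\chi\|_\infty\le C\ln^5R.
$$
Let $\bar u$ be the potential $u$ computed with the positions $\bar z$. The function $U-\bar u$ has bounded $L^2$ norm on each cell, so $\int\chi(U-\bar u)^2\le C\ln R$.

The function $u-\bar u$ depends only on $\xi$. At a point $z$ it is a sum of independent terms of size $O((1+|z-y|)^{-2})$. By the mean value property, all but boundedly many of them are centered. Hence $\mathbb E\int\chi(u-\bar u)^2\le C\ln R$.

Changing $\xi$ to $\xi'$ changes the charge density by the divergence of a vector field with $L^2$ norm at most $C|\xi-\xi'|$. The change in $\nabla u$ obeys the same $L^2$ bound. By Sobolev's inequality, so does the $L^6$ norm of the change in $u$. By Hölder's inequality, $\|u-\bar u\|_{L^2(\chi)}$ is then Lipschitz in $\xi$, with squared constant at most
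$$
C\|\chi\|_{3/2}\le C|Y|^{-1/3}\ln R.
$$
Since $|Y|^{1/3}\ge cp^2R$, fact (iii) shows that this norm exceeds its mean by 1 with probability at most $e^{-3h}$. This proves the first assertion.

We prove (10) in three steps.

Step 1: charges of balls. As a function of $\zeta$, the charge $\sigma(B(\zeta,s))$ equals $-(4\pi)^{-1}(\Delta1_{B(0,s)})*U$. For $\zeta\in B(c_y,2s)$ only the restriction of $U$ to $B(c_y,4s)$ enters. The Fourier transform of $\Delta1_{B(0,s)}$ at wave number $q$ has modulus $4\pi|\sin qs-qs\cos qs|/q\le8\pi s$. Plancherel's theorem thus gives
$$
\int\sigma(S)^2d\nu\le C\int\chi U^2\le a^{-2}\qquad(\sigma\in\Omega_*). \tag{11}
$$
Also, $G_2$ is the potential of a density of size $O(L^{-3})$ supported in $B(0,2L)$, while $\chi\ge cL^{-3}$ on $B(0,3L)$. Hence $|\langle f'_y,\sigma\rangle|\le1/a$ on $\Omega_*$, and
$$
\operatorname{wd}\{A_1\sigma:\sigma\in\Omega_*\}\le CR^{11}a^{-1}L^{-1/2}\le1. \tag{12}
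$$

Step 2: anchors imitate a dipole layer. The displacements change the potential at the free sites by $D\xi+\mathcal N(\xi)$, where $D$ is the derivative at $\xi=0$. The Jacobian of $\mathcal N$ has entries $O((1+|i-y|)^{-3})$. Its norm is at most $C\ln R$, by Schur's test for $|i|\le20L$ and the Hilbert-Schmidt bound for the other rows. Extend $\mathcal N$ to all $\xi$ by first projecting each $\xi_y$ onto the ball of radius $a$. This preserves the Lipschitz constant.

By Gauss's formula, $1_S$ is the potential of a uniform dipole layer on $\partial S$. Cut $\partial S$ into pieces along the blocks. For each piece whose block contains a mobile anchor, assign to one such anchor the displacement that reproduces the total dipole moment of the piece. This defines a vector $v_S$ with $|v_S|\le Cb^2s$. On the free sites write
$$
1_S=Dv_S+r_S .
$$

A replaced piece contributes at most $Cb^5(1+d)^{-3}$ to $r_S$ at distance $d$ from it. At large distances this holds because the dipole moments cancel. At short distances it holds because the solid angle is bounded and free sites stay away from anchors.

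At most $C\min(1+t,s)^2$ pieces lie within distance $t$ of a point. At distance $d$ from $\partial S$, the total error from replaced pieces is therefore at most $Cb^5\min(1+d,s)^2(1+d)^{-3}$. Its Euclidean norm is at most $Cb^5s$. Each of the $n_S$ unreplaced pieces contributes a vector of norm at most $Cb^3$.

Only $Ck$ relevant blocks lack a mobile anchor, so $n_S\le Ck$. For fixed $s$, a given block can meet $S$ for at most $Cb^3s^3$ choices of $y$. As $k^3\le|Y|$, the average of $n_S^2$ over $y$ and $\zeta$ is at most
$$
Ck^2\min(1,b^3s^3/|Y|)\le Cb^2s^2.
$$
Since $\int s^2d\nu\le C\ln R$, we obtain
$$
\int(|v_S|^2+|r_S|^2)\,d\nu\le Cb^{12}\ln R\le a^{-50}. \tag{13}
$$

On the free sites we thus have $A\sigma=Dv_\sigma+r_\sigma$, where
$$
v_\sigma=\lambda\int\sigma(S)v_S\,d\nu,\qquad r_\sigma=\lambda\int\sigma(S)r_S\,d\nu+A_1\sigma .
$$
By Cauchy-Schwarz and (11)-(13), the sets $\{v_\sigma\}$ and $\{r_\sigma\}$, with $\sigma\in\Omega_*$, have widths at most $2\lambda a^{-26}$.

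Step 3: change of variables. Energy differences within $\Omega$ depend on the randomness only through $\psi=\phi+D\xi+\mathcal N(\xi)$. Let $P$ be the density of $\psi$. Let $\mu(\cdot\mid\psi)$ be the Gibbs measure on $\Omega$ of $H(\sigma)+\frac12\langle\sigma,A\sigma\rangle$. Then (9) says that $1/Z_1(\sigma)=\mu(\sigma\mid\psi-A\sigma)$. Hence
$$
\mathbb E\sum_{\sigma\in\Omega_*}\frac1{Z_1(\sigma)}=\int\sum_{\sigma\in\Omega_*}\mu(\sigma\mid\psi)P(\psi+A\sigma)\,d\psi\le\int\max_{\sigma\in\Omega_*}P(\psi+A\sigma)\,d\psi .
$$

Let $\gamma_1$ be the unconditioned Gaussian density of $\xi$, and $\gamma_2$ the density of $\phi$. Removing the conditions $|\xi_y|<a$ costs a factor $(1+e^{-c/a^2})^{CL^3}\le2$. After shifting $\xi$ by $v_\sigma$ we get
$$
P(\psi+A\sigma)\le2\int\gamma_1(\xi+v_\sigma)\,\gamma_2\big(\psi-D\xi+r_\sigma-\mathcal N(\xi+v_\sigma)\big)\,d\xi .
$$
Maximize each factor separately over $\sigma$. Apply (iv) to the integral over $\psi$, and then to the integral over $\xi$. The result is at most
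$$
2\exp\big[C\lambda a^{-26}(a^{-1}\ln R+a^{-2})\big]\le2e^h. \qquad∎
$$

*Soft dipoles.* We now show that a configuration without soft probes carries only an exponentially small part of the enlarged weight $1/Z_1$.

**Lemma 4.** *Fix $\xi$ and $\sigma\in\Omega$ with $|Y'|\ge c|Y|$. Then*
$$
\mathbb E_\phi\frac{1\{\omega_y\ge w\text{ for all }y\in Y'\}}{Z_0(\sigma)}\le e^{-4h}\,\mathbb E_\phi\frac1{Z_1(\sigma)}. \tag{14}
$$

*Proof.* Regard $Z_t$ as a function of $\phi$, and set
$$
F(t,\eta)=\ln\mathbb E_\phi\big[1\{\omega_y\ge\eta\text{ for all }y\in Y'\}/Z_t\big].
$$
Both $E_t(m)$ and $\omega_y$ are affine in $(\phi,t)$. By (ii), $F$ is concave. It increases with $t$ and decreases with $\eta$.

Suppose that (14) fails. Then $F$ varies by at most $4h$ on the region $0\le t\le1$, $\eta\le w$.

Let $\Pi(\phi)$ be the normalized density defined by the integral for $F(1,w/2)$. Write $\mathsf E$ for the average over $\phi\sim\Pi$ and over $m$ with weights $e^{-\beta E_1(m)}/Z_1$. Let $q_y$ be the density of $\omega_y$ under $\Pi$ at its lower endpoint $w/2$, and let $t_0=1-R^{-2}$. Concavity gives three bounds:
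$$
\tfrac\beta2\,\mathsf E\langle m,Am\rangle=\partial_tF(1,w/2)\le4h, \tag{15}
$$
$$
\sum_{y\in Y'}q_y=-\partial_\eta F(1,w/2)\le\frac{8h}w=24p^7R^3=o(|Y|), \tag{16}
$$
$$
\mathsf E[Z_1/Z_{t_0}]\ge e^{-4h/R^2}=1-o(1). \tag{17}
$$
We shall contradict (16) by showing that $q_y\ge c$ for at least half of the probes in $Y'$.

Step 1: the field of a typical probe barely changes $\Pi$. Let $x_y$ be the restriction of $-2\sigma_yf_y+\lambda A_0d_y$ to the free sites.

The balls with radius in $[s,s+ds]$ that separate the two sites of a given probe have $\nu$-measure at most $Cps^{-4}\min(1,s^3/|Y|)\,ds$. Since $|1_S|\le Cs^{3/2}$, it follows that
$$
\langle d_y,A_0d_y\rangle\le\frac{C\ln R}{|Y|},\qquad|A_0d_y|\le\frac{Cp\ln R}{\sqrt{|Y|}},\qquad|x_y|\le Cp. \tag{18}
$$
Any one ball separates the sites of at most $CR^2$ probes, and $\lambda R^2\le p|Y|$. Together with (8), this shows that every integer vector $m$ on the free sites satisfies
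$$
\sum_{y\in Y'}|\langle x_y,m\rangle|\le Cp|Y|\,\langle m,A_0m\rangle . \tag{19}
$$

Define
$$
\Phi_y=\beta\,\mathsf E|\langle x_y,m\rangle|+\sum_{y'\in Y'}q_{y'}|\langle x_y,d_{y'}\rangle| .
$$
This measures the rate at which the field $x_y$ sets off rearrangements. Equations (15), (16), (18) and (19) give
$$
\sum_{y\in Y'}\Phi_y\le Cp|Y|\frac h\lambda+Cp\ln R\sum_{y'\in Y'}q_{y'}=o(|Y|),
$$
because $ph/\lambda=a$. So $\Phi_y=o(1)$ for at least half of $Y'$. Fix such a probe.

The distributional derivative of $\Pi$ along $x_y$ has three parts. The parts coming from $1/Z_1$ and from the constraints have total variation at most $\Phi_y$ together. The remaining part is $\Xi\,\Pi$, where $\Xi=\partial_{x_y}\ln\gamma_2$ is an affine function of $\phi$.

The derivative integrates to zero, so $|\mathsf E\,\Xi|\le\Phi_y$. By (iii), $\operatorname{Var}\Xi\le|x_y|^2/a^2=o(1)$. Consequently
$$
\mathsf E|\Xi|=o(1),\qquad\|\Pi(\cdot+x_y)-\Pi\|_1\le\Phi_y+\mathsf E|\Xi|=o(1). \tag{20}
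$$

With $\Pi$-probability $1-o(1)$ we therefore have $\Pi(\phi+x_y)\ge\Pi(\phi)/2$ and $\gamma_2(\phi+x_y)\le2\gamma_2(\phi)$. These imply $Z_1(\phi+x_y)\le4Z_1(\phi)$. Since $Z_1\le Z_{t_0}$, Eqs. (17) and (20) also give $Z_{t_0}(\phi+x_y)\le2Z_1(\phi+x_y)$ with probability $1-o(1)$. Thus, with probability $1-o(1)$,
$$
Z_{t_0}(\phi+x_y)\le8Z_1(\phi). \tag{21}
$$

Step 2: such a probe can be soft. Write $Z_1=Z'+e^{-\beta\omega_y}Z''$, where $Z'$ collects the terms in which the probe is not reversed. Neither $Z'$ nor $Z''$ depends on the two site energies of the probe.

If $m$ vanishes on the probe, then
$$
E_1(m+d_y)=E_1(m)+\omega_y+\langle x_y,m\rangle+\langle A_1d_y-2\sigma_yf_y',m\rangle+\tfrac12\langle d_y,Ad_y\rangle .
$$
We have $\langle d_y,A_1d_y\rangle\le CR^{11}/L\le R^{-8}$. By Cauchy-Schwarz and the definition of $A_1$, the fourth term has modulus at most
$$
2R^{-4}\langle m,A_1m\rangle^{1/2}\le\tfrac12R^{-2}\langle m,Am\rangle+2R^{-6}.
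$$
It follows that $Z''\le e^{2\beta R^{-6}}Z_{t_0}(\phi+x_y)$. On the event (21), since $\beta w\to\infty$ and $R^{-6}=o(w)$,
$$
e^{-\beta w/2}Z''\le\tfrac12Z_1\le\tfrac12\big(Z'+e^{-\beta w/2}Z''\big).
$$
So $e^{-\beta w/2}Z''\le Z'$ with probability $1-o(1)$.

Condition on the other site energies, on the event that this inequality holds. Then $Z'\le Z_1\le2Z'$ for every value $\omega_y\ge w/2$. Under $\gamma_2$, the variable $\omega_y$ is Gaussian with variance $2W^2$, and by (7) its mean has modulus at most 1. Its conditional density under $\Pi$ at $w/2$ is therefore at least $c$.

Hence $q_y\ge c$ for half of $Y'$, contradicting (16). ∎

We can now prove (3). Fix a scenario. By Lemmas 3 and 4, the conditional probability that (b) holds and that this scenario has the properties listed in (c) is at most
$$
e^{-3h}+e^{-4h}\,\mathbb E\sum_{\sigma\in\Omega_*}\frac1{Z_1(\sigma)}\le3e^{-3h}.
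$$
Summing over the at most $e^h$ scenarios and using Lemma 2 gives
$$
\mathbb P(|\varepsilon_0|\le2\delta)\le Ce^{-k}+3e^{-2h}\le Ce^{-k}.
$$
This completes the proof of the theorem.

*Conclusion.* In the three-dimensional Efros model with Gaussian site energies and any positive fraction of displaced sites, the single-particle density of states vanishes at least as fast as $\exp(-1/|E|)$, up to logarithms in the exponent. No strong-disorder assumption is needed. The scale-invariant gap that Ref. [2] finds in the SK model thus has no asymptotic counterpart for the instantaneous fields of this Coulomb glass.

The scale $\delta_0$ given by the proof is extremely small, so the theorem is compatible with a nearly parabolic gap at the energies reached in simulations. It also says nothing about charges dressed by their polarization clouds, which govern hopping conduction.

The dipole mechanism, including the simultaneous reversal of many dipoles used in Lemma 2, is due to Refs. [6,7]. Controlling a response by a small perturbation and convexity is a familiar device in spin glass theory [15]. The integral of a maximal density in Lemma 3 also appears in universal coding, where its relation to inequality (4) was developed in Ref. [16]. The new steps are the penalty suggested by (8), the count (10) obtained by moving frozen dipoles, and the conditional estimate (14).

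Displacements enter through the close pairs, whose small moments keep the avalanche rate below one over all length scales at once. On the perfect lattice every nonzero dipole moment is at least one, and a further idea is needed. That case and a matching lower bound remain open.

---

[1] A. L. Efros and B. I. Shklovskii, J. Phys. C **8**, L49 (1975).

[2] S. Pankov, *Low temperature solution of the Sherrington-Kirkpatrick model*, Phys. Rev. Lett. **96**, 197204 (2006); arXiv:cond-mat/0512253.

[3] P. Lopatto, arXiv:2607.11756; H.-B. Chen, arXiv:2607.18032.

[4] M. Müller and L. B. Ioffe, Phys. Rev. Lett. **93**, 256403 (2004); S. Pankov and V. Dobrosavljević, Phys. Rev. Lett. **94**, 046402 (2005).

[5] M. Müller and S. Pankov, Phys. Rev. B **75**, 144201 (2007); arXiv:cond-mat/0611021.

[6] A. L. Efros, J. Phys. C **9**, 2021 (1976).

[7] S. D. Baranovskii, B. I. Shklovskii and A. L. Efros, Sov. Phys. JETP **51**, 199 (1980).

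[8] A. Möbius, M. Richter and B. Drittler, Phys. Rev. B **45**, 11568 (1992).

[9] A. L. Efros, B. Skinner and B. I. Shklovskii, Phys. Rev. B **84**, 064204 (2011); arXiv:1105.1712.

[10] B. I. Shklovskii, *Half century of Efros-Shklovskii Coulomb gap*, arXiv:2403.19793.

[11] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[12] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Sec. 2.2.

[14] P. McMullen, Monatsh. Math. **111**, 47 (1991); R. A. Vitale, Ann. Probab. **24**, 2172 (1996).

[15] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[16] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv preprint (2023).
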